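# Role Flexibility, Clearing Prices, and Complexity in Auction-Based Permit Allocation and Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auction for bottleneck permits may assign a commuter to drive alone, drive a rider, or ride, or it may reject the request. This paper asks which of these choices can be left to the platform if the optimal allocation is to be computed efficiently and supported by prices that depend only on role and time slot. We use the trilateral matching problem of Li, Nie, and Liu (2022), which has one bottleneck, at most one rider per vehicle, and schedule costs proportional to displacement. The capacity and the number of slots are part of the input. Six pairs of options can be left open, giving 64 patterns of flexibility, and we classify them all. With a common preferred arrival time, 12 patterns guarantee clearing prices on every feasible instance and are solvable in polynomial time. One more is solvable in polynomial time although such prices may not exist, and the other 51 are strongly NP-hard. With individual preferred times, prices and a polynomial algorithm are guaranteed when all roles and admissions are fixed in advance, and the other 63 patterns are strongly NP-hard. We also determine which request parameters must vary across commuters to make the unrestricted problem hard. Its linear relaxation, previously reported to be exact, can have a gap, and deciding whether it has one is NP-hard.

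**Keywords:** bottleneck • trilateral matching • ridesharing • competitive equilibrium • computational complexity

## 1. Introduction

Congestion at a bottleneck can be removed by issuing no more permits for each time slot than the road can serve. Ridesharing lets each permit carry more people. Li, Nie, and Liu (2022) combine the two ideas in an auction-based permit allocation and sharing system (A-PASS). The platform solves a *trilateral matching problem* (TMP) that decides who travels, when, and in which role. Every commuter is assumed to accept any role.

An operator could ask for less. Commuters might declare a role in advance, or drivers might be guaranteed a permit and let the platform decide only whether they carry a rider. This raises a question that, to our knowledge, has not been studied: *which choices can be left open without losing efficient computation or prices based on role and time slot?*

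There are two reasons why the answer is not obvious. First, TMP has far more structure than three-dimensional matching. No commuter cares who the partner is, and with a common preferred arrival time the schedule is found by sorting once the roles are known. Second, a solo vehicle competes for a slot with the *combined* schedule cost of two people. One change of role therefore shifts commuters whose schedule costs are very different.

Li, Nie, and Liu (2022, Propositions 1 and 5) state that TMP has the same value as its linear relaxation and that its constraints are totally unimodular, which would make every version easy. These statements do not hold as printed, as Section 7 shows with four commuters. Within their single-bottleneck model, we make the following contributions.

- For a common preferred arrival time, we classify all 64 patterns of flexibility. Clearing prices are guaranteed exactly when each role has at most one alternative and nobody can switch between driving a rider and riding.
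- If that switch is the only one allowed, prices may fail but TMP remains polynomially solvable. The reason is that its constraints form a planar graph with at most two odd faces. All remaining patterns are strongly NP-hard.
- For individual preferred times, we prove that the relaxation is exact when roles and admissions are fixed. Allowing any one pair of options makes TMP strongly NP-hard.
- For unrestricted requests, we classify the 32 ways of making each of the five request parameters common or individual. The preferred arrival time has no effect on this classification.

Section 2 reviews related work, and Section 3 sets up the model. Sections 4 and 5 treat common and individual preferred times. Section 6 discusses unrestricted requests and implementation, Section 7 gives examples, and Section 8 concludes. The longer proofs are in the appendices.

## 2. Related Studies

Our question connects the pricing of shared road capacity with integrality results in scheduling.

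### 2.1. Prices for Shared Vehicles

In the bottleneck model of Vickrey (1969), optimal schedules for heterogeneous solo drivers can often be found by sorting. Akamatsu et al. (2021) explain this through the Monge property. Ostrovsky and Schwarz (2019) show that an equilibrium of a carpool market with tolls is efficient when it exists.

The closest existence result is that of Amin et al. (2023). They prove that an equilibrium exists and can be computed in polynomial time on series-parallel networks, including with departure time choice, if all agents have the same disutility of sharing. They give a counterexample with unequal disutilities. Their coalitions do not distinguish drivers from riders. Our existence results concern one bottleneck and two-person vehicles, but they let the cost of sharing vary freely across commuters.

### 2.2. Integrality and Hardness

Hardness results for ridesharing, such as that of Bei and Zhang (2018), usually draw on spatial matching costs. TMP has no such costs.

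Our algorithms use several known ideas. Dürr and Hurand (2011) expose total unimodularity in scheduling problems through cumulative variables. Verma and Dessouky (1998) obtain integral solutions for unit jobs with weighted earliness and tardiness by exploiting the nesting of fractional schedules. We use such nesting to round three coupled schedules at once by systematic sampling (Madow 1949). Related noncrossing structures appear in Lam and Postnikov (2024). The driver–rider case rests on a theorem of Gerards and Schrijver (1986).

None of these studies determines how the choice of roles affects either prices or computation.

## 3. Permit Allocation with Role Menus

Section 3.1 formulates the matching problem, and Section 3.2 relates its relaxation to prices.

### 3.1. Preliminaries

There are commuters $i=1,\dots,I$ and slots $m=0,\dots,M$, with $C$ permits per slot. The *roles* are solo driver ($S$), ridesharing driver ($D$), and rider ($R$). Rejection ($O$) is a fourth *option*, with value zero.

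**Definition 1** (Request and Menu). Commuter $i$ reports the willingness to pay $\lambda_i$ for a permit, the asking price $p_i$ for a seat, the willingness to pay $\mu_i$ for a ride, the unit schedule cost $b_i\ge0$, and the preferred time $t_i\in[0,M]$. Role $k$ in slot $m$ is worth

$$v^k_{i,m}=a_i^k-b_i|t_i-m|,\qquad (a_i^S,a_i^D,a_i^R)=(\lambda_i,\ \lambda_i-p_i,\ \mu_i).\tag{1}$$

The *menu* $F_i\subseteq\{S,D,R,O\}$ is the nonempty set of options that the platform may assign to $i$.

All data are rational, and the slots are listed in the input. Our algorithms assume $C\le I$, because a larger capacity changes nothing. The problem is

$$\textbf{TMP}\qquad \max\ \sum_{i,k,m}v^k_{i,m}x^k_{i,m}\tag{2a}$$

subject to

$$\sum_m x^k_{i,m}=z_i^k\quad\forall i,\ k\in\{S,D,R\},\tag{2b}$$

$$\sum_{k\in F_i}z_i^k=1,\qquad z_i^k=0\quad\forall i,\ k\notin F_i,\tag{2c}$$

$$\sum_i x^D_{i,m}=\sum_i x^R_{i,m},\qquad \sum_i\big(x^S_{i,m}+x^D_{i,m}\big)\le C\quad\forall m,\tag{2d}$$

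with $x,z$ nonnegative integers. The objective is the *welfare*. Constraint (2c) enforces the menus, and (2d) matches drivers with riders and enforces capacity. Solutions are *allocations*, and solutions of the linear relaxation are *fractional allocations*. A feasible instance is *tight* if the two optimal values agree.

With full menus, this is the TMP of Li, Nie, and Liu (2022) with partners' identities summed out. The relaxations also agree, because their matching variables can be recovered as $x^D_{i,m}x^R_{j,m}/\sum_l x^D_{l,m}$. Note that (2) is symmetric in $D$ and $R$.

**Definition 2** (Pattern of Flexibility). A *pattern* is a subset $\Gamma$ of the six pairs $SD,SR,DR,SO,DO,RO$. An instance *follows* $\Gamma$ if every two options that appear in the same menu form a pair in $\Gamma$.

For example, under $\{SO,DO,RO\}$ each commuter has a declared role and may be rejected. Under $\{SD,SR\}$ nobody's admission is in question, and would-be drivers and riders drive alone if unmatched. One-option menus are allowed under every pattern.

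### 3.2. Valuation and Prices

**Definition 3** (Clearing Tariff). A *tariff* gives a price $P^k_m$ to each role and slot, with $P^D_m+P^R_m=P^S_m\ge0$. Thus, every vehicle in a slot pays the same permit price. A *best choice* of $i$ maximizes value less price within $F_i$, where rejection is free. Let $u_i(P)$ be this maximum. The tariff is *clearing* if some allocation gives everyone a best choice and fills every slot with $P_m^S>0$.

The following fact is standard (see Bikhchandani and Mamer 1997).

**Lemma 1.** *Every fractional allocation has welfare at most $U(P)=\sum_i u_i(P)+C\sum_mP^S_m$. Equality holds exactly when it uses only best choices and fills every slot with $P^S_m>0$. A feasible instance has a clearing tariff if and only if it is tight.*

**Proof.** Welfare is the sum of utilities and payments. Payments in slot $m$ equal $P_m^S$ times the number of vehicles. This gives the bound and the equality condition. The function $U$ is the Lagrangian dual for (2d), so its minimum is the value of the relaxation. □

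## 4. Common Preferred Arrival Time

Suppose $t_i=t$ for all $i$. Relabel slots so that $\varrho_m=|t-m|$ is nondecreasing. Relabel commuters so that $b_1\ge\dots\ge b_I$, and put $b_{I+1}=0$. In terms of the cumulative counts $Z^k_{i,m}=\sum_{j\le i}\sum_{l\le m}x^k_{j,l}$, welfare is

$$W(Z)=\sum_k\sum_{i=1}^I\Big[(a_i^k-b_i\varrho_M)z_i^k+\sum_{m<M}(b_i-b_{i+1})(\varrho_{m+1}-\varrho_m)Z^k_{i,m}\Big],\tag{3}$$

where $z_i^k=Z^k_{i,M}-Z^k_{i-1,M}$. Every fractional allocation satisfies

$$Z^k_{0,m}=0,\qquad Z^k_{i-1,m}\le Z^k_{i,m},\qquad Z^k_{i,m-1}\le Z^k_{i,m},\tag{4a}$$

$$Z^D_{I,m}=Z^R_{I,m},\qquad Z^S_{I,m}+Z^D_{I,m}\le(m+1)C,\tag{4b}$$

$$z\text{ satisfies (2c) for some }z^O\ge0.\tag{4c}$$

These conditions are weaker than (2), but they lose nothing at an integer optimum.

**Lemma 2.** *From an integer solution $Z$ of (4), one can construct in polynomial time an allocation with the same roles and welfare at least $W(Z)$.*

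**Lemma 3.** *If $\Gamma$ is contained in $\{SO,DO,RO\}$, $\{SD,RO\}$, or $\{SR,DO\}$, every feasible instance is tight and can be solved in polynomial time.*

**Lemma 4.** *If $\Gamma=\{DR\}$, TMP can be solved in polynomial time.*

**Proof of Lemmas 2–4.** See Appendix A. □

**Lemma 5.** *Let $t=0$. If two pairs in $\Gamma$ have a role in common, TMP is strongly NP-hard, some feasible instances are not tight, and deciding tightness is NP-hard. TMP is also strongly NP-hard if $\Gamma=\{DR,SO\}$.*

**Proof.** See Appendices B and C. □

These lemmas give the first classification.

**Proposition 1.** *Consider the instances that follow $\Gamma$ and have a common preferred arrival time.*

i. *If $\Gamma$ is contained in $\{SO,DO,RO\}$, $\{SD,RO\}$, or $\{SR,DO\}$, every feasible instance has a clearing tariff, and TMP is polynomially solvable.*

ii. *If $\Gamma=\{DR\}$, TMP is polynomially solvable, but some feasible instance has no clearing tariff.*

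iii. *For each of the other 51 patterns, TMP is strongly NP-hard, and some feasible instance has no clearing tariff.*

**Proof.** Suppose no two pairs in $\Gamma$ share a role. Either all pairs contain $O$, or exactly one consists of two roles and any other joins the third role to $O$. Hence $\Gamma$ is one of the 12 patterns in (i), or $\{DR\}$, or $\{DR,SO\}$. The claims follow from Lemmas 1 and 3–5, together with the example in Section 7.2 for the last two patterns. □

The boundary is narrow. Choosing which drivers carry riders and which riders are admitted is a linear program. If unmatched riders drive alone instead of staying home, the pattern changes from $\{SD,RO\}$ to $\{SD,SR\}$ and the problem becomes strongly NP-hard.

## 5. Individual Preferred Arrival Times

With individual preferred times, sorting no longer determines the schedule. Even with fixed roles, the platform must decide how many permits in each slot go to shared vehicles. Algorithm 1 makes this decision by rounding.

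**Algorithm 1** (Rounding with Fixed Roles)

1. **Input:** A feasible instance with $\Gamma=\varnothing$.
2. Delete commuters with menu $\{O\}$. Add solo drivers with zero valuations until there are $(M+1)C$ vehicles. Increase the $b_i$ slightly so that they are distinct.
3. Compute an optimal fractional allocation $x$.
4. For each role $k$, lay intervals of length $x^k_{i,m}>0$ end to end from zero, slot by slot. Call these the *pieces* of $i$. Within a slot, place:
   - first, commuters who use an earlier slot but no later one, by decreasing $b_i$;
   - last, commuters who use a later slot but no earlier one, by increasing $b_i$;
   - all other commuters in between.
5. Choose $\xi\in(0,1)$ such that no endpoint of a piece lies in $\pm\xi+\mathbb Z$.
6. Give each ridesharing driver and rider the slot of the piece that meets $\xi+\mathbb Z$. For solo drivers, use $-\xi+\mathbb Z$.
7. **Output:** The resulting allocation, without the added drivers.

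**Lemma 6.** *If $\Gamma=\varnothing$, every feasible instance is tight, and Algorithm 1 returns an optimal allocation in polynomial time.*

**Proof.** See Appendix D. □

**Lemma 7.** *If $\Gamma\ne\varnothing$, TMP is strongly NP-hard, some feasible instances are not tight, and deciding tightness is NP-hard.*

**Proof.** See Appendices B and E. □

With Lemma 1, these give the second classification.

**Proposition 2.** *With individual preferred arrival times, a clearing tariff exists for every feasible instance following $\Gamma$ if and only if $\Gamma=\varnothing$. TMP is polynomially solvable for this pattern and strongly NP-hard for the other 63.*

In particular, merely allowing the platform to reject some solo drivers makes the problem hard.

## 6. Implementation Issues

Section 6.1 returns to the original A-PASS, in which every menu is full. Section 6.2 draws consequences for pricing.

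### 6.1. Unrestricted Requests

A platform can also simplify the auction by making some request parameters *common* to all commuters. It might, for example, use one seat price $p$. The other parameters are *individual*. We also allow the *matching control* of Li, Nie, and Liu (2022), an integer upper bound $E$ on the number of shared vehicles.

**Proposition 3.** *Let all menus be full, and declare each of $\lambda,p,\mu,b,t$ common or individual.*

i. *If $b$, $p$, and at least one of $\lambda,\mu$ are individual, TMP is strongly NP-hard, and deciding whether a clearing tariff exists is NP-hard. This holds even if $t_i=0$ for all $i$ and all parameters are nonnegative integers.*

ii. *In every other case, TMP is polynomially solvable, with or without a matching control.*

**Proof.** See Appendix F. □

### 6.2. Computing Payments

The Vickrey–Clarke–Groves (VCG) policy requires the optimal welfare $V$ and the optimal welfare $V_{-i}$ without each commuter. In case (i) of Proposition 3, its allocation cannot be computed in polynomial time unless P = NP. Computing $V_{-i}$ from the relaxation can also violate individual rationality, as Section 7.1 shows.

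The shortcut is valid if commuters have a common preferred time and each has one declared role and may be rejected. Proposition 1(i) then applies to the instance and to every subset of its commuters.

A matching control is only the bound $Z^D_{I,M}\le E$, so Lemmas 3 and 4 continue to hold with it. Under the patterns of Proposition 1(i), optimal welfare is therefore concave in $E$ wherever the instance is feasible.

Our hardness results need the number of slots to grow. For fixed $M$, one can enumerate the numbers of solo and shared vehicles in each slot and solve a transportation problem for each choice.

## 7. Illustrative Examples

The two examples below can be checked by hand.

### 7.1. Full Menus

Take one slot with $C=3$. Three commuters have $(\lambda,p,\mu)=(2,2,8)$, and a fourth has $(1,8,0)$. The optimum pairs two of the first three and lets the others drive alone, giving $V=8+2+1=11$.

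In the relaxation, each of the first three can drive the next one cyclically with weight $1/2$. They then contribute 12, so the full instance has fractional welfare at least 13. If $V_{-4}$ is computed from the relaxation, it equals 12. The fourth commuter is then charged $1-(11-12)=2$ for a trip worth 1.

### 7.2. Switching Between Driving and Riding

Take two slots, $C=3$, $t=0$, and equal role values. There are three solo drivers with $b=1$. There are six commuters with menu $\{D,R\}$, three with $b=1$ and three with $b=0$.

The $b_i$ sum to 6. At most one vehicle has total $b$ equal to 2, so slot 0 holds a total of at most 4. Every allocation thus has schedule cost at least 2.

Fractionally, let each flexible commuter be half driver and half rider, using slot 0 if $b=1$ and slot 1 if $b=0$. Split each solo driver evenly between the slots. The cost is $3/2$, so the instance is not tight.

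## 8. Conclusions

We determined how the choices left to a permit-sharing platform affect prices and computation at a single bottleneck. Table 1 collects the results.

**Table 1.** Classification of Flexibility Patterns

| Pattern | Common preferred time | Individual preferred times |
|---|---|---|
| $\varnothing$ | Polynomial; prices guaranteed | Polynomial; prices guaranteed |
| Other 11 patterns of Proposition 1(i) | Polynomial; prices guaranteed | Strongly NP-hard; prices may fail |
| $\{DR\}$ | Polynomial; prices may fail | Strongly NP-hard; prices may fail |
| Other 51 patterns | Strongly NP-hard; prices may fail | Strongly NP-hard; prices may fail |

Three extensions remain open. Early and late penalties may have ratios that differ across commuters, which breaks the nesting used in Lemma 6. Vehicles may carry several riders. Finally, our results concern exact optimization, and the approximability of the hard patterns is not settled here.

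## Appendix A. Proofs of Lemmas 2–4

**Lemma 2.** Take the roles from $z$. For each role $k$ and each $m$, put the first $Z^k_{I,m}$ commuters of that role in slots $0,\dots,m$. By (4a), the new cumulative counts satisfy

$$\min\{Z^k_{i,M},Z^k_{I,m}\}\ge Z^k_{i,m},$$

with equality at $m=M$. The coefficients for $m<M$ in (3) are nonnegative, so welfare is at least $W(Z)$.

By (4b), drivers and riders can be paired within slots. List the vehicles in slot order and refill the slots from slot 0, $C$ vehicles at a time. By (4b), no vehicle moves to a slot with a higher index. Capacity now holds, and welfare has not fallen. □

**Lemma 3.** Negate all variables $Z^S$. Each constraint in (4a) and (4b) then bounds one variable or the difference of two. We show that (4c) has the same form.

Under $\{SO,DO,RO\}$, each menu contains at most one role. Thus (4c) consists of bounds on the individual differences $z_i^k$.

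Under $\{SD,RO\}$, each menu lies in $\{S,D\}$ or in $\{R,O\}$. Besides bounds on the $z_i^k$, condition (4c) says that $Z^S_{i,M}+Z^D_{i,M}$ is the number of menus of the first kind among commuters $1,\dots,i$. After negation, this is a difference constraint. The pattern $\{SR,DO\}$ is symmetric.

A system of difference constraints is totally unimodular. Hence (3) has an integer maximizer over (4), computable in polynomial time. Its value is at least that of the relaxation of TMP, and Lemma 2 completes the proof. □

**Lemma 4.** Let $A$ be a $\{0,\pm1\}$-matrix with two nonzero entries per row. Form a graph with a node for each column and an edge for each row. An edge is *odd* if its two entries have the same sign. A cycle is *odd* if it has an odd number of odd edges. An *odd-$K_4$* is a subdivision of $K_4$ whose four triangles have all become odd cycles. We use the following result.

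*Theorem (Gerards and Schrijver 1986). If the graph has no odd-$K_4$, then, for all integer bounds, the integer hull of $\{Z:\ell\le Z\le u,\ \ell'\le AZ\le u'\}$ is obtained by adding the Chvátal–Gomory cuts derived from odd cycles.*

These cuts can be separated in polynomial time (see also Caprara and Fischetti 1996). Such integer programs are therefore polynomially solvable by the ellipsoid method (Grötschel, Lovász, and Schrijver 1981).

Under $\{DR\}$, the number $s_i$ of solo drivers among the first $i$ commuters is fixed. Write $Y_m=Z^D_{I,m}$ and $Y_{-1}=0$. Replace all constraints on $Z^S$ in (4) by

$$Y_m-Y_{m-1}\le C,\quad 0\le Z^S_{i,m}\le s_i,\quad Z^S_{i,M}=s_i,\quad Z^S_{i,m}+Y_m\le(m+1)C.\tag{5}$$

Every allocation satisfies (5). Conversely, in an integer solution we may raise $Z^S_{i,m}$ to $\min\{s_i,(m+1)C-Y_m\}$. This restores (4) without lowering $W$. By Lemma 2, it suffices to solve the modified system, in which all variables lie in $[0,I]$.

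Each $Z^S_{i,m}$ is a pendant node and can be ignored when looking for an odd-$K_4$. The variables $Z^D$ and $Z^R$ form two rectangular grids of even edges. The bounds on $z_i^k$ and on $Y_m-Y_{m-1}$ only duplicate grid edges.

The grids are joined along the side $i=I$ by the even edges $Z^D_{I,m}=Z^R_{I,m}$. They are joined along the side $m=M$ by odd edges, because the menus fix $Z^D_{i,M}+Z^R_{i,M}$.

Draw the grids on the top and bottom of a box, with the joining edges on two adjacent walls. This is a planar embedding. Grid squares have no odd edge, and quadrilaterals on the walls have zero or two. Only two faces can be odd: the face between the two edges at the corner $(I,M)$, and the face containing the other two walls.

An odd cycle has an odd face on each side. The four triangles of a subdivided $K_4$ bound four disjoint regions, so an odd-$K_4$ would require four odd faces. The theorem therefore applies. □

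## Appendix B. A Construction for the Hardness Proofs

### B.1. Gadgets

Fix a tariff $P$ with $P^S_m>0$ for all $m$. A *cell* is a pair $(k,m)$ of a role and a slot. Given $b_i$, $t_i$, and $F_i$, set

$$a_i^k=c_i^k:=\min_m\big(b_i|t_i-m|+P_m^k\big).\tag{6}$$

Then $u_i(P)=0$. The best choices of $i$ are the minimizing cells of the roles in $F_i$, together with $O$ if $O\in F_i$. Call a fractional allocation *exact* if it uses only best choices and fills every slot. By Lemma 1, this is equivalent to attaining the upper bound $U(P)$.

We use three kinds of commuters.

- An *anchor* has one cell as its only best choice.
- A *link* has two cells as its best choices.
- An *outlet* has one cell and the *escape* as its best choices. All outlets have the same escape, which is $O$, $(R,0)$, or $(S,0)$.

Appendices C and E supply tariffs at which the required commuters exist.

Slots $1,\dots,M$ form a table whose rows consist of $L$ consecutive slots. Let $C\ge5$. The *base load* is 2 for a $D$- or $R$-cell and $C-3$ for an $S$-cell. The *excess* of a cell is its occupancy less its base load. A slot is full and has as many ridesharing drivers as riders exactly when, for some $y$, its $D$- and $R$-cells have excess $y$ and its $S$-cell has excess $1-y$.

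Each table cell receives its base load in anchors and belongs to one of four gadgets.

- **Pin.** Add zero or one anchor. This fixes the excess at 0 or 1.
- **Link.** Add one link between two cells. Their excesses are nonnegative and sum to 1.
- **Outlet.** Add one outlet. The excess may be anything in $[0,1]$.
- **Counter.** Take a run of cells of one role in consecutive slots, with *reference values* $r_s\in\{0,1\}$. Add $r_s$ anchors to cell $s$. For each two neighboring cells, replace one base anchor of each by a link between them.

In a counter, the two links across each boundary allow any net transfer in $[-1,1]$. Excesses $e_s$ are thus attainable exactly when

$$\sum_s(e_s-r_s)=0,\qquad \Big|\sum_{s\le l}(e_s-r_s)\Big|\le1\quad\forall l.\tag{7}$$

In every gadget, attainable integer excesses can be attained by an integer assignment.

### B.2. Encoding a Formula

We reduce from positive one-in-three satisfiability, which is NP-complete (Garey and Johnson 1979, problem LO4). Given three-element sets $Q_1,\dots,Q_q\subseteq\{1,\dots,n\}$, it asks for $\chi\in\{0,1\}^n$ such that

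$$\sum_{j\in Q_l}\chi_j=1\qquad(l=1,\dots,q).\tag{8}$$

Name the three roles *up*, *down*, and *side*, in an order specified later. Let $h$ be the excess of a slot's side cell. The excess of the up cell is either $h$ throughout the table or $1-h$ throughout. The same holds for the down cell.

Use rows $0,\dots,2q$ and $L=4n$ columns. Divide the columns into $n$ groups, each with positions 1–4. A *vertical link* joins a down cell to the up cell in the same column of the next row. Install the following gadgets.

1. In each group of row 0, link side cells 1–2 and 3–4, up cells 1–2 and 3–4, and down cells 2–3.
2. In each group of each odd row, link side cells 1–2 and 3–4, and up cells 2–3.
3. Put vertical links between all consecutive rows at positions 1 and 4. Between rows $2l-1$ and $2l$, also put one at position 3 of each group $j\in Q_l$.
4. Put a counter on all side cells of row $2l$, for $l\ge1$. Its reference value is 1 in the first column and at every position 4, and 0 elsewhere.
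5. Pin each remaining up cell so that $h=0$. Put an outlet on each remaining down cell.

**Lemma 8.** *Suppose the required commuters exist at $P$. One can choose $C$ and the anchors in slot 0, in polynomial time, so that the instance is feasible and has an exact fractional allocation. It has an exact integer allocation if and only if (8) has a binary solution.*

**Proof.** The down cells force $h\in[0,1]$. A link between cells of the same role imposes $h'=1-h$. Vertical links either all preserve $h$ or all complement it.

Thus the gadgets other than counters are satisfied exactly when, for some $\chi\in[0,1]^n$, group $j$ has the following values of $h$:

- $(\chi_j,\,1-\chi_j,\,\chi_j,\,1-\chi_j)$ in row 0;
- the same vector, or its complement, in every odd row;
- $(\chi_j,\ 0,\ \chi_j\mathbf 1[j\in Q_l],\ 1-\chi_j)$ in row $2l$, for $l\ge1$.

The equation in (7) for row $2l$ is precisely the $l$th equation of (8). When it holds, each partial sum in (7) equals $-1$, plus a partial sum of (8), plus either 0 or one $\chi_j$. It therefore lies in $[-1,1]$. Hence the table can be filled exactly when $\chi$ solves (8), and it can be filled integrally when $\chi$ is binary. The fractional solution $\chi_j=1/3$ always exists.

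In every solution, $\sum h=2n(q+1)+(n+1)q$. Thus $\sum y$ is a fixed integer. A table slot holds $C+2+y$ commuters, so the number $g$ of escaping outlets is also a fixed integer, independent of $C$.

Let $C$ be five plus the number of outlets. Fill slot 0 as follows:

- for escape $O$, use $C$ solo anchors;
- for escape $(S,0)$, use $C-g$ solo anchors;
- for escape $(R,0)$, use $C-g$ solo anchors and $g$ ridesharing driver anchors.

Every way of filling the table now extends to an exact allocation.

It remains to check integer feasibility. The exact fractional allocation assigns an integer total to each option. By integrality of the transportation problem, commuters can be assigned options from their menus with the same totals. The resulting $(M+1)C$ vehicles can be placed in the slots arbitrarily. □

The instance is therefore tight exactly when (8) has a binary solution. The four triples on four variables give an instance that is not tight.

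## Appendix C. Proof of Lemma 5

Let $t_i=0$ and $P_M^D=P_M^R=1$. We specify the other prices through $\theta^k_m=P^k_{m-1}-P^k_m$, with $\theta^S=\theta^D+\theta^R$. The formulas below are read for all integers $m$ and decrease by at least 2 at each step.

Moving from slot $m-1$ to slot $m$ changes a commuter's cost in role $k$ by $b-\theta^k_m$. Hence $m$ is the unique best slot if $\theta^k_{m+1}<b<\theta^k_m$. With menu $\{k\}$, the choice $b=\theta_m^k-1$ gives an anchor at $(k,m)$. The choice $b=\theta^k_m$ gives a link between $(k,m-1)$ and $(k,m)$.

Up to exchanging $D$ and $R$, two pairs can share a role in five ways.

| Pairs | Down | Up | Side | Escape |
|---|---|---|---|---|
| $SD,SO$ | $S$ | $D$ | $R$ | $O$ |
| $SD,SR$ | $S$ | $D$ | $R$ | $(R,0)$ |
| $SD,DO$ | $D$ | $S$ | $R$ | $O$ |
| $SD,DR$ | $D$ | $S$ | $R$ | $(R,0)$ |
| $DR,DO$ | $D$ | $R$ | $S$ | $O$ |

**The first four cases.** Put $B=2M+4$ and

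$$\theta^D_m=B(M+L+2-m),\qquad \theta^R_m=BL+2(M+1-m).$$

Then $\theta^S_m=\theta^D_{m-L}+2(M+1-m)$. For $1\le m\le M-L$,

$$\theta^S_{m+L+1}<\theta^D_m-1<\theta^S_{m+L}.$$

A commuter with $b=\theta^D_m-1$ and menu $\{S,D\}$ therefore links $(D,m)$ to $(S,m+L)$. Place the rows in time order if the down role is $D$, and in reverse order if it is $S$. In both cases, keep the columns in time order. This supplies the vertical links.

An outlet at the down cell $(k,m)$ has $b=\theta^k_m-1$ and menu $\{k,O\}$ or $\{k,R\}$, as required. Since $b\ge\theta^D_M-1>\theta^R_1$, its unique best slot as a rider is 0.

**The fifth case.** Put

$$\theta^D_m=2(M+1-m),\qquad\theta^R_m=\theta^D_{m-L}.\tag{9}$$

Now $b=\theta^D_m-1$ with menu $\{D,R\}$ links $(D,m)$ to $(R,m+L)$. The same $b$ with menu $\{D,O\}$ gives an outlet. Place the rows in time order.

All numbers are polynomially bounded integers, so Lemma 8 proves the first assertion.

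**The pattern $\{DR,SO\}$.** We reduce from maximum independent set in a graph with $n$ vertices and $q$ edges. Use tariff (9), with down role $D$, up role $R$, and side role $S$. Let $C=5$, and put five solo anchors in slot 0. Outlets are now placed on side cells and have menu $\{S,O\}$.

Take rows $1,\dots,2q+1$ in time order, each with $n$ groups of two columns. Install all vertical links. In each group, link the two up cells of the first row and the two down cells of the last row. For an integer assignment, group $j$ then has $h=(1-\chi_j,\chi_j)$ in odd rows and $h=(\chi_j,1-\chi_j)$ in even rows, where $\chi_j\in\{0,1\}$.

For the $l$th edge $uv$, put a counter on the side cells from the second column of group $u$ in row $2l-1$ to the first column of group $v$ in row $2l$. Use reference value 0 at both ends and $(0,1)$ on each complete group between them. Add an outlet to the first cell, which allows its reference value to be either 0 or 1.

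The equation in (7) can now be met exactly when $\chi_u+\chi_v\le1$. In that case, each partial sum before the last is $-\chi_v$ or $1-\chi_v$, so the inequalities also hold. Put outlets on all other side cells. The vectors $\chi$ of exact allocations are then precisely the incidence vectors of independent sets.

Multiply all $a_i^k$ and $b_i$ by $n+1$. Then add 1 to $a_i^S$ for the outlet in the second column of each group of the last row. With $U$ denoting the original bound, a formerly exact allocation has welfare $(n+1)U+\sum_j\chi_j$. Any other allocation has welfare at most $(n+1)(U-1)+n$. The optimum therefore determines the independence number. □

## Appendix D. Proof of Lemma 6

The added drivers occupy exactly the unused permits, so they change neither optimal value. Both values are continuous in $b$. It thus suffices to prove tightness after the perturbation.

The welfare values of integer allocations have a common denominator of polynomial bit length. Hence there is a perturbation of polynomial bit length that is too small to make a suboptimal allocation optimal.

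**Nesting.** Let $i$ and $j$ have the same role, with $b_i>b_j$. The function

$$\phi(m)=b_i|t_i-m|-b_j|t_j-m|$$

strictly decreases up to $t_i$ and strictly increases after it. Thus $\phi(m_2)<\max\{\phi(m_1),\phi(m_3)\}$ whenever $m_1<m_2<m_3$.

Suppose $x$ places $i$ in $m_1$ and $m_3$, and $j$ in $m_2$. Exchanging a small amount of $j$ in $m_2$ with $i$ in one of the other two slots would lower the cost. Therefore $j$ uses no slot strictly between two slots of $i$.

If $i$ has several pieces, Step 4 ensures that only commuters with larger $b$ follow $i$ within its first slot or precede it within its last. Consequently, no piece of $j$ lies between two pieces of $i$.

Now consider the gap between two consecutive pieces of any commuter $i$. A commuter $l$ with a piece in this gap has $b_l>b_i$. No piece of $i$ can then lie between two pieces of $l$, so all of $l$ lies in the gap. The gap has integer length.

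It follows that the pieces of $i$, reduced modulo 1, tile the unit circle. Step 6 therefore selects exactly one slot for each commuter. For uniform $\xi$, it selects slot $m$ with probability $x^k_{i,m}$.

**Feasibility.** Let $Y_m=\sum_i\sum_{l\le m}x^D_{i,l}$, with $Y_{-1}=0$. For both $D$ and $R$, slot $m$ occupies the interval from $Y_{m-1}$ to $Y_m$. Each role receives

$$e_m=\lfloor Y_m-\xi\rfloor-\lfloor Y_{m-1}-\xi\rfloor$$

commuters in that slot. Every slot is full in $x$, so for $S$ the interval runs from $mC-Y_{m-1}$ to $(m+1)C-Y_m$. The number of solo drivers selected is

$$C+\lfloor\xi-Y_m\rfloor-\lfloor\xi-Y_{m-1}\rfloor=C-e_m.$$

Thus every admissible $\xi$ gives an allocation. Each such allocation arises with positive probability, and their mean is the optimal fractional allocation $x$. All of them are therefore optimal. □

## Appendix E. Proof of Lemma 7

By symmetry, $\Gamma$ contains a pair $\{k,*\}$ with $(k,*)$ equal to $(S,O)$, $(D,O)$, $(D,R)$, or $(D,S)$. The escape is $O$ if $*=O$, and $(*,0)$ otherwise. Let the side role be the role other than $k$ and $R$. Only outlets will have more than one option.

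**Doubling the table.** Replace each row in Appendix B.2 by an upper and a lower copy. Link their $R$-cells column by column, so that side excess $h$ in the upper copy forces $1-h$ in the lower. The $k$-cells of the upper copy serve as the original up cells. Those of the lower copy serve as the original down cells.

Give both copies the original side gadgets, complementing the reference values in the lower copy. These impose the same conditions on $h$. Up and down excesses are still uniformly $h$ or $1-h$, and now $\sum y=M/2$. The proof of Lemma 8 therefore applies to the doubled table.

Place the rows in time order, reversing the column order in every second row. Each link between rows then joins two slots placed symmetrically about the boundary between those rows. The boundaries alternate between $R$-boundaries and $k$-boundaries, according to the role of the links that cross them.

**The tariff.** For $j\in\{k,R\}$, let $f^j_m=(L+1-d)^2$ if slot $m$ is the $d$th slot from the $j$-boundary of its row. Set $f^j_m=0$ for slot 0 and for rows without such a boundary. Every row has an $R$-boundary, so $f^R_m\ge1$ for $m\ge1$. With $B=(L^2+1)M+1$, put

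$$P^k_m=1+f^k_m,\qquad P^R_m=Bf^R_m.$$

Determine the third price from $P^S=P^D+P^R$. In either case, $P^S_m>0$.

**Links between rows.** To link the two $k$-cells at distance rank $d$ from a boundary, place $t$ at the boundary and take $b=2w$, where $w=L+1-d$. At rank $e\le L$ on either side, the schedule cost plus $f^k$ is

$$2w(e-\tfrac12)+(L+1-e)^2=(e-d)^2+2w(L+\tfrac12)-w^2.$$

At any more distant slot it is at least $2w(L+\frac12)$. The two required cells are therefore the only best choices. For role $R$, multiply $b$ by $B$.

**Anchors and adjacent links.** Let $\Delta\ge1$ be the largest difference between two prices of one role, and take $b=2\Delta$. Then $t=m$ gives an anchor. For any role $j$, the choice

$$t=m+\tfrac12+\frac{P^j_{m+1}-P^j_m}{2b}\in(m,m+1)$$

makes slots $m$ and $m+1$ equally costly. Every other slot costs at least $b-\Delta$ more.

**Outlets.** Take $t=m$, $b=L^2+1$, and menu $\{k,*\}$. The unique best slot in role $k$ is $m$, because $0\le f^k\le L^2$. If $*$ is a role, its price in slot 0 is at least $B$ below its price in any other slot. Since $bM<B$, its unique best slot is 0.

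All numerators and denominators are polynomially bounded. Lemma 8 completes the proof. □

## Appendix F. Proof of Proposition 3

**Hardness.** Take the $\{SD,SR\}$ instance of Appendix C, in which no menu contains $O$. With $c_i^k$ as in (6), make all menus full and set

$$a_i^k=c_i^k+\omega_i-\mathbf 1[k\notin F_i],$$

where $F_i$ is the former menu and $\omega_i\ge1$ is an integer. The best choices at $P$ are unchanged and give utility $\omega_i$. Exact allocations, both integer and fractional, are therefore unchanged.

Choose the $\omega_i$ so that all $\lambda_i=a_i^S$, or alternatively all $\mu_i=a_i^R$, equal one polynomially bounded integer. All role values are positive. Moreover, $P^S_m\ge P^D_m+1$ gives $p_i\ge c_i^S-c_i^D-1\ge0$. Lemmas 1 and 8 prove (i).

For (ii), either $p$ is common, or both $\lambda$ and $\mu$ are common, or $b$ is common.

**Common $p$.** Enumerate the numbers $s$ of solo vehicles and $e\le E$ of shared vehicles, with $s+2e\le I$. Create a node for each commuter. For each permit, create a *holder* node and a *guest* node, joined by an edge of weight zero.

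For a permit in slot $m$, join commuter $i$ to the holder with weight $v^S_{i,m}$ and to the guest with weight $v^R_{i,m}-p$. Add $s$ nodes adjacent to all guests and $I-s-2e$ nodes adjacent to all commuters, using edges of weight zero.

In a perfect matching, each permit is unused, has only a holder, or has a holder and a guest. Exactly $s$ permits are of the second kind and $e$ of the third, and the weight equals the welfare. Conversely, every allocation with these counts gives such a matching. Maximum-weight perfect matching (Edmonds 1965) solves the problem.

**Common $\lambda$ and $\mu$.** Use the same graph, but let the guest be the driver, with weight $v^D_{i,m}+\mu-\lambda$. The holder of a shared permit is then the rider, and the two weights again sum to the vehicle's value.

**Common $b$.** Fix the roles and the number of places of each role in each slot. Let $\delta^k(\tau)$ be the number of role-$k$ commuters with $t_i\le\tau$, less the number of role-$k$ places in slots up to $\tau$. Matching in time order is optimal and has schedule cost

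$$b\sum_k\int|\delta^k(\tau)|\,d\tau.$$

Sweep through the preferred times and slots in time order. Keep as the state the three integers $\delta^k\in[-I,I]$ and the number of shared vehicles so far. At a preferred time, choose that commuter's option and collect its role value. At a slot, choose its numbers of solo and shared vehicles subject to capacity. Between events, pay the corresponding part of the integral.

Require all $\delta^k$ to end at zero, with at most $E$ shared vehicles. This is a longest-path problem in an acyclic graph of polynomial size. □
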